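# The Price of Exact Attitude Tracking on SO(3): A Sharp Bound for Smooth Robust Adaptive Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a smooth controller can track under bounded disturbances if it must also track exactly once they stop. The rigid body has an unknown inertia in a known range, and the command has bounded angular velocity, acceleration and jerk. The controller is any deterministic, finite-dimensional smooth system that measures the state and the command up to its acceleration. We show that no such controller keeps its state bounded and its tracking errors convergent to zero for all disturbances that tend to zero, even if it injects probing signals. Quantitatively, fix a sufficiently large bound on the controller and its first derivatives, and let $M$ bound the second derivatives of the control moment. For small disturbance levels $\delta>0$ and large $M$, the least worst-case ultimate bound on the attitude and angular velocity error vectors is of order $\delta+M^{-2}$. An explicit controller attains this order.

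## I. Introduction

Spacecraft and aerial vehicles must follow attitude commands although their mass distribution is uncertain and unmodeled moments act on them. Adaptive controllers for this purpose have been constructed directly on the rotation group $\mathsf{SO(3)}$ [1], [2].

Lee [1] gives two such controllers. The first drives the tracking errors to zero when there is no disturbance. The second tolerates unstructured bounded disturbances, but it only guarantees bounded errors. Remark 9 of [1] points out this loss and suggests further modifications. Ideally, a single smooth controller with bounded states would have an ultimate error that vanishes with the disturbance.

A known obstacle is bursting: a small disturbance moves an estimate while the excitation is weak, and a large error appears later [3]. The closest result to ours is due to Tsakalis [4]. He bounded from below the worst-case error of a wide class of estimation and identification algorithms, and illustrated the consequences with an adaptive control example. Remedies include dead zones [5], [6], which accept a residual error, stored data [7], triggered identification [8], and excitation that adjusts its own amplitude [9].

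A bound for estimators does not settle the control problem, because a controller can excite the body. A disturbance can cancel a probe smaller than itself, as in the minimax analysis of Ho [10], but a vanishing disturbance cannot cancel a probe of fixed size.

In this paper, we show that the *command* can cancel the probe. Call a controller exact if its errors tend to zero whenever the disturbance stops in finite time. For the smooth controllers and jerk-bounded commands of Section II, we prove the following.

1. If a controller is exact for one inertia, then for any other inertia some command and some arbitrarily small, vanishing disturbance cause either an unbounded state or a persistent error (Proposition 7).
2. At a fixed, sufficiently large gain, the best ultimate error of an exact controller is of order $\delta+M^{-2}$, for small disturbance levels $\delta$ and large second-derivative bounds $M$ (Proposition 10). Without exactness, order $\delta$ is attainable with $M$ bounded.

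Compared with [4], no update law or certainty-equivalence structure is assumed, the number of controller states is arbitrary, and the bound is matched by a construction. We are not aware of an earlier result of this generality.

Section II describes the model. Section III treats the error dynamics, the lower bound and the matching controller, in that order.

## II. Attitude Dynamics and Admissible Controllers

The attitude $R\in\mathsf{SO(3)}$ and the body angular velocity $\Omega$ obey
$$J\dot\Omega+\Omega\times J\Omega=u+\Delta,\qquad \dot R=R\hat\Omega,\tag{1}$$
where $u$ is the control moment, $\Delta$ is the disturbance, and $\hat yz=y\times z$. The command obeys
$$\dot R_d=R_d\hat\Omega_d,\qquad \dot\Omega_d=a,\qquad \dot a=j.\tag{2}$$
We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for operator norms.

**Assumption 1.** The inertia belongs to $\mathcal J=\{J=J^T:\lambda_mI\le J\le\lambda_MI\}$, where $0<\lambda_m<\lambda_M$ are known. The signals $j$ and $\Delta$ are bounded and piecewise continuous, and $|\Omega_d|,|a|,|j|\le1$.

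A *controller* is a system
$$\dot\xi=f(x),\qquad u=h(x),\qquad x=(R,\Omega,R_d,\Omega_d,a,\xi),\tag{3}$$
where $\xi$ has any finite dimension, $f\in C^1$ and $h\in C^2$. Derivatives are taken in the ambient Euclidean space. The initial state is fixed, and it is arbitrary except that $\Omega_d(0)=a(0)=0$. Thus specially initialized filters and clocks are allowed.

A property holds *eventually* if it holds after a time that may depend on the solution.

## III. Limits of Robust Adaptive Tracking on SO(3)

### A. Attitude Error Dynamics

Let $Q=R_d^TR$ and $G=\mathrm{diag}[g_1,g_2,g_3]$, with distinct positive entries. Following [1], put
$$\Psi=\tfrac12\mathrm{tr}[G(I-Q)],\quad e_R=\tfrac12(GQ-Q^TG)^\vee,\quad e_\Omega=\Omega-Q^T\Omega_d,\quad e_A=e_\Omega+e_R,$$
where $\vee$ inverts the hat map. By [1, Propositions 1 and 2], $e_R$ vanishes exactly at $Q=I$ and at the three half-turns about the coordinate axes, and
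$$\dot Q=Q\hat e_\Omega,\quad \dot\Psi=e_R\cdot e_\Omega,\quad \dot e_R=Ee_\Omega,\quad E=\tfrac12(\mathrm{tr}[Q^TG]I-Q^TG).$$
Moreover $\dot e_\Omega=\dot\Omega-\alpha_d$, where
$$\begin{aligned}\alpha_d&=Q^Ta-e_\Omega\times Q^T\Omega_d,\\ \dot\alpha_d&=Q^Tj-e_\Omega\times(Q^Ta+\alpha_d)-\dot e_\Omega\times Q^T\Omega_d.\end{aligned}\tag{4}$$

**Proposition 2.** There is a constant $C$, depending only on $G$, such that
$$\limsup_{t\to\infty}(|e_R|+|e_\Omega|)\le C\limsup_{t\to\infty}|e_A|.$$

*Proof.* At each zero of $e_R$, the matrix $E$ is diagonal with nonzero entries $\frac12(\pm g_i\pm g_k)$. By compactness, $\Psi$ is therefore always within $C_1|e_R|^2$ of one of its four critical values.

Let $\eta>\limsup|e_A|$. Eventually $\dot\Psi\le(\eta^2-|e_R|^2)/2$, so $\Psi$ can cross a level upward only if that level is within $C_1\eta^2$ of a critical value. Hence $\limsup\Psi-\liminf\Psi\le8C_1\eta^2$. Integrating the same inequality gives $\int_{t-1}^t|e_R|^2\le C\eta^2$ eventually. Thus $|e_R|\le C\eta$ somewhere in $[t-1,t]$. Since $|\dot e_R|\le C(|e_R|+\eta)$, Gronwall's inequality gives $|e_R(t)|\le C\eta$. Finally, $e_\Omega=e_A-e_R$. ∎

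**Definition 3.** A controller is *exact* if $e_R,e_\Omega\to0$ for every inertia, every command, and every disturbance that is zero after a finite time.

It has *gain $L$ and curvature $M$ at level $\delta$* if every solution with $\limsup|\Delta|\le\delta$ exists for all time and eventually satisfies
$$|f(x)|,\ |h(x)|,\ \|Df(x)\|,\ \|Dh(x)\|\le L,\qquad \|D^2h(x)\|\le M.\tag{5}$$
Its *ultimate error* at level $\delta$ is the supremum of $\limsup(|e_R|+|e_\Omega|)$ over these solutions.

The bound $L$ excludes the trivial remedy of ever larger feedback gains. Note that (5) is required only along the tails of actual solutions.

### B. Lower Bound for Exact Attitude Tracking

Fix the true inertia $J$, and constants $L$ and $M\ge1$. In this subsection, $C$ and the constants in $O(\cdot)$ depend only on $\lambda_m,\lambda_M,L$.

A *history* is an input $(j,\Delta)$ on an interval $[0,t_0]$ that obeys Assumption 1 and ends with $\Omega_d=a=0$. A *$\delta$-continuation* extends it for a finite time, possibly zero, obeys Assumption 1 and $|\Delta|\le\delta$, and ends with $|\Omega_d|,|a|\le3/5$.

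Every continuation can be completed to a history with no further disturbance. First reduce $a$ to zero at unit jerk, which changes $\Omega_d$ by at most $0.18$. Then bring $\Omega_d$ slowly to zero along its ray.

A history is *$(\delta,\varepsilon)$-safe* if, along every $\delta$-continuation, the solution exists and satisfies (5) and $|e_\Omega|\le\varepsilon$. This notion is modeled on the locking sequences of Blum and Blum [11]. We will show that safe histories do not exist for small $\varepsilon$.

For $K\in\mathcal J$, let $F_K$ be the closed-loop vector field with inertia $K$ and $j=\Delta=0$. Define
$$\gamma_K=K^{-1}(h-\Omega\times K\Omega),\qquad b_K=D\gamma_K\,F_K,\qquad H=\partial h/\partial a.$$
The undisturbed body with inertia $K$ satisfies
$$\dot\Omega=\gamma_K,\qquad \ddot\Omega=K^{-1}Hj+b_K.\tag{6}$$
The true body moves in exactly the same way under the disturbance
$$\Delta_K=J(\gamma_K-\gamma_J)=(J-K)\gamma_K+\Omega\times(J-K)\Omega.\tag{7}$$
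We have $Kb_K=Dh\,F_K-\gamma_K\times K\Omega-\Omega\times K\gamma_K$, and the only nonzero component of $F_K-F_J$ is $\gamma_K-\gamma_J$. Therefore, where (5) holds and $|\Omega|\le2$,
$$|\gamma_K-\gamma_J|+|Kb_K-Jb_J|\le C(|\gamma_K|+|\Omega|).\tag{8}$$

The next result says that an accurate controller must feed the commanded acceleration forward through nearly the true inertia. The command can then dictate the motion of the body, whatever the controller's internal states do.

**Proposition 4.** There is $\theta_0\in(0,1/10]$, depending only on $\lambda_m,\lambda_M,L$, with the following property. Let $0<\theta\le\theta_0$ and $\varepsilon=\theta^3/M^2$. Suppose that a $\delta$-continuation of a $(\delta,\varepsilon)$-safe history ends at time $t_1$ with $|\Omega_d|,|a|\le1/2$.

(i) At time $t_1$,
$$\|J^{-1}H-Q^T\|+|b_J|+|\gamma_J-Q^Ta|\le C\theta.\tag{9}$$

(ii) Let $K\in\mathcal J$. Let $z$ be a $C^2$ curve on a finite or infinite interval starting at $t_1$, with $z(t_1)=\Omega(t_1)$, $\dot z(t_1)=\gamma_K(x(t_1))$, and
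$$|z|,|\dot z|,|\ddot z|\le\sqrt\theta,\qquad |(J-K)\dot z+z\times(J-K)z|\le\delta.$$
Then the inputs
$$j=H^{-1}K(\ddot z-b_K),\qquad \Delta=\Delta_K\tag{10}$$
are defined on the whole interval. They give $\Omega=z$, $|\Delta|\le\delta$ and $|\Omega_d|,|a|,|j|\le1/4$.

*Proof.* (i) Apply $\Delta=0$ and any constant $j$ with $|j|\le1$ for a time $\theta/M\le1/10$. This is still a $\delta$-continuation, so (5) holds, $|e_\Omega|\le\varepsilon$ and $|\Omega|\le2$. It follows that $|\dot x|,|\ddot x|\le C$. Differentiating $\dot e_\Omega=\gamma_J-\alpha_d$ twice gives $|e_\Omega^{(3)}|\le CM$.

On this interval, the quadratic Taylor polynomial of $e_\Omega$ at $t_1$ is therefore bounded by
$$\varepsilon+CM(\theta/M)^3\le C\theta^3/M^2.$$
Evaluating it at the two endpoints and the midpoint yields, for the right derivatives at $t_1$,
$$|\dot e_\Omega|\le C\theta^2/M,\qquad |\ddot e_\Omega|\le C\theta.$$
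By (4) and (6), $|\gamma_J-Q^Ta|\le C\theta$ and $|(J^{-1}H-Q^T)j+b_J|\le C\theta$. As $j$ is arbitrary, (9) follows.

(ii) For small $\theta_0$, (9) gives $\|H^{-1}\|\le C$. The feedback (10) is continuous in $t$ and $C^1$ in $x$, so it defines a local solution. By (6) and (7), this solution has $\Omega=z$, $\gamma_K=\dot z$ and $|\Delta|\le\delta$.

Part (i) applies at $t_1$, and afterwards as long as $|\Omega_d|,|a|\le1/2$ and $|j|\le1$. Together with (8), it gives
$$|\Omega_d|\le|z|+\varepsilon\le C\sqrt\theta,\qquad |a|\le|\gamma_J|+C\theta\le C\sqrt\theta,\qquad |j|\le C\sqrt\theta.$$
For small $\theta_0$ these are at most $1/4$, so the stopping conditions are never reached. Since $\dot x$ and $H^{-1}$ stay bounded, the solution extends over the whole interval. ∎

**Proposition 5.** Let $J'\in\mathcal J$ and $\ell=\|I-J^{-1}J'\|>0$. Suppose that, for the inertia $J'$, $e_\Omega\to0$ for every command and every disturbance that is zero after a finite time. Then there is $\theta>0$, depending only on $\lambda_m,\lambda_M,L$ and a lower bound on $\ell$, such that no history is $(\delta,\theta^3/M^2)$-safe for any $\delta>0$.

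*Proof.* Let $\theta\le\theta_0$, and suppose that a safe history ends at $t_0$. There $|\Omega|\le\theta$, and $|\gamma_J|\le C\theta$ by (9).

We first stop the body. Let $z$ be the cubic on $[t_0,t_0+1]$ with initial value $\Omega$, initial derivative $\gamma_J$, and $z=\dot z=0$ at the end. It and its first two derivatives are bounded by $C\theta\le\sqrt\theta$ for small $\theta$. Proposition 4(ii) with $K=J$ leads to a state with $\Omega=\gamma_J=0$. At this state $h=0$, so also $\gamma_{J'}=0$.

Next we imitate the inertia $J'$. Choose a unit vector $v$ with $|(I-J^{-1}J')v|=\ell$. Put $s=t-t_0-1$ and
$$z=\sqrt\theta\,T^2\bigl(1-\cos(s/T)\bigr)v,\qquad s\ge0.$$
Since $|z|+|\dot z|=O(T)$, Proposition 4(ii) applies with $K=J'$ for all small $T>0$. It produces an infinite trajectory on which (5) and (9) hold for $s\ge0$.

This entire trajectory, from $t=0$, is also a solution for the inertia $J'$, with the same command and the disturbance $J'\dot\Omega+\Omega\times J'\Omega-u$. That disturbance is zero for $s\ge0$. Hence $e_\Omega\to0$.

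For $s\ge0$, the functions $H^{-1}$ and $b_{J'}$ are bounded by $C$ and Lipschitz in time with constant $CM$, independently of $T$. So, for fixed $T$, $j$ is Lipschitz in time. By (4), $\ddot e_\Omega=\ddot z-\dot\alpha_d$ is bounded and Lipschitz. Two applications of Barbalat's lemma give $\dot e_\Omega,\ddot e_\Omega\to0$. Thus $\ddot z-Q^Tj\to0$, which by (10) reads
$$\sqrt\theta\cos(s/T)\,(I-Q^TH^{-1}J')v+Q^TH^{-1}J'b_{J'}\to0.\tag{11}$$

The second term is Lipschitz in time with constant $CM$. In the first, $Q^TH^{-1}=J^{-1}+O(\theta)$ by (9). Subtract the values of (11) at $s=2k\pi T$ and $s=(2k+1)\pi T$, and let $k\to\infty$. We obtain
$$2\sqrt\theta\,(\ell-C\theta)\le CMT.$$
If $\theta$ was chosen with $C\theta\le\ell/2$, this fails for small $T$. ∎

**Proposition 6.** Suppose that an exact controller has gain $L$ and curvature $M\ge1$ at a level $\delta\in(0,1]$. There is $c>0$, depending only on $\lambda_m,\lambda_M,L$, such that the following hold for every $J\in\mathcal J$.

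(i) Some command and some disturbance with $|\Delta|\le\delta$ and $\Delta(t)\to0$ give $\limsup|e_\Omega|\ge c/M^2$.

(ii) Some command and some disturbance with $|\Delta|\le\delta$ give $\limsup|e_\Omega|\ge c\delta$.

*Proof.* (i) One of $J'=\lambda_mI$ and $J'=\lambda_MI$ has $\ell\ge(\lambda_M-\lambda_m)/(2\lambda_M)$. Take $\varepsilon=\theta^3/M^2$ from Proposition 5, and start with the empty history.

At stage $k$, the current history is not $(\delta/k,\varepsilon)$-safe. Append a $\delta/k$-continuation on which either (5) or $|e_\Omega|\le\varepsilon$ fails, and complete it to a history at least one time unit longer. The resulting infinite input has $\Delta\to0$. Since (5) holds eventually, $|e_\Omega|>\varepsilon$ at arbitrarily late times.

(ii) Suppose that a history ending at $t_0$ is $(\delta,\varepsilon)$-safe with $\varepsilon\le1$. Continue it with $j=0$ and $\Delta=\eta\delta v$, where $v$ is a unit vector and $0\le\eta\le1$. On these solutions, $e_\Omega=\Omega$ and $\|DF_J\|\le C$. The variational equation gives
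$$\partial_\eta\Omega(t_0+s)=\delta sJ^{-1}v+O(\delta s^2),\qquad 0\le s\le1.$$
Integration over $\eta$ gives $2\varepsilon\ge\delta(s/\lambda_M-Cs^2)$. Thus no history is $(\delta,c\delta)$-safe if $c$ is small. Concatenate as in (i), now with the fixed level $\delta$. ∎

The qualitative obstruction needs no uniform bounds, and only two bodies.

**Proposition 7.** Let $J\ne J'$ be inertias. Suppose that a controller (3) gives $e_\Omega\to0$ for the inertia $J'$, for every command and every disturbance that is zero after a finite time. Then, for every $\delta>0$, there are a command and a disturbance with $|\Delta|\le\delta$ and $\Delta(t)\to0$ such that one of the following holds for the inertia $J$:

(i) the solution is unbounded;

(ii) $e_\Omega$ does not tend to zero, and $R_d^TR$ has no limit.

*Proof.* Suppose that (i) never occurs. Then there are an integer $n\ge1$ and a history with $|\Delta|\le\delta$ whose $\delta/n$-continuations all stay in $|x|\le n$. Otherwise, concatenating violations for $n=1,2,\dots$ would produce (i).

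On this compact ball, (5) holds for some $L$ and $M$. Run the construction of Proposition 6(i) from this history, with the given $J'$ and the levels $\delta/(n+k)$. It gives a bounded solution with $\limsup|e_\Omega|>0$. Along it, $\dot Q=Q\hat e_\Omega$ is uniformly continuous, so Barbalat's lemma shows that $Q$ has no limit. ∎

**Remark 8.** Consequently, no modification of the controllers of [1] that has the form (3) and bounded solutions can guarantee $\limsup|e_\Omega|\le\gamma(\limsup|\Delta|)$ with $\gamma(0)=0$. The proof uses every kind of command allowed by Assumption 1, including small fast oscillations. It makes no claim about band-limited commands, or about controllers that are nonsmooth, randomized, or given more information about the command.

### C. Robust Adaptive Attitude Tracking with the Optimal Error

The proof above suggests a design. A probing moment of amplitude $N\mu$ and frequency $1/\mu$ changes too fast for a jerk-bounded command to cancel, if $N$ is large. Its second derivative is of order $1/\mu$, and it changes the angular velocity by order $\mu^2$.

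We combine this probe with a dead-zone estimate $A$ and a small correction $\mu B$ that restores exactness. The reference velocity, the filtered regressor and the dead zone are standard devices [5], [12]–[14].

Let $\kappa>0$, $N\ge1$ and $0<\mu\le1/N$. Put $\Omega_r=Q^T\Omega_d-e_R$. For symmetric $K$, define
$$Y(K)=K(\alpha_d-Ee_\Omega)+\Omega\times K\Omega_r.$$
This is a measured quantity with $|Y(K)|\le C|K|(1+|e_A|)$. Since $\Omega=e_A+\Omega_r$,
$$K\dot\Omega+\Omega\times K\Omega=K\dot e_A+\Omega\times Ke_A+Y(K).\tag{12}$$

*Probe.* Fix a smooth 6-periodic function $\nu:\mathbb R\to[0,1]$ that equals one on $[0,3]$ and zero on $[4,5]$. A clock evolves by
$$\dot\tau=\nu(\tau)+(1-\nu(\tau))|e_A|^2.\tag{13}$$
Fix a nonzero smooth $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$. Let $\phi$ be the 6-periodic function equal to $\chi(\tau)\sin(\tau/\mu)$ on $[0,6]$. With the standard basis $\mathbf e_i$, define
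$$p=N\mu\sum_{i=1}^3\phi(\tau-i+1)\mathbf e_i,\qquad \psi_0=1,\qquad \psi_1=\mu^2\sum_{i=1}^3\phi(\tau-i+1).$$
A *window* for axis $i$ is a time interval during which $\tau$ crosses $[i-1,i]$ modulo 6. In a window $\dot\tau=1$. Hence $\dot\psi_k=\psi_k'(\tau)$ at all times.

*Filters.* For $k=0,1$, introduce a vector $w_k$ and a linear map $Z_k$ from symmetric matrices to $\mathbb R^3$, with
$$\begin{aligned}\dot Z_k(K)&=-Z_k(K)+(\psi_k+\psi_k')K\Omega-\psi_k\,\Omega\times K\Omega,\\ \dot w_k&=-w_k+\psi_ku.\end{aligned}\tag{14}$$
Set $\Phi_k(K)=\psi_kK\Omega-Z_k(K)$ and $r_k(K)=\Phi_k(K)-w_k$. Write $\mathcal D=d/dt+1$ and $d_k=r_k(J)$. For constant $K$,
$$\mathcal D\Phi_k(K)=\psi_k(K\dot\Omega+\Omega\times K\Omega),\qquad \mathcal Dd_k=\psi_k\Delta.\tag{15}$$

*Update laws.* Let $\rho(y)=\exp(-1/y)$ for $y>0$, and $\rho(y)=0$ otherwise. Let $\Gamma(y)=\rho(y-2\lambda_M)-\rho(\lambda_m/2-y)$ act on symmetric matrices through their eigenvalues; this is a smooth matrix function. Put $\delta_0=\mu^2$ and $\delta_1=\mu^4$. For symmetric states $A,B$, put $P=A+\mu B$ and $\rho_k=\rho(|r_k(A)|^2-4\delta_k^2)$. With $*$ denoting the adjoint, define
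$$\begin{aligned}\dot A&=-\sum_{k=0}^1\rho_k\Phi_k^*r_k(A)-\Gamma(A),\\ \dot B&=-\frac{\Phi_0^*r_0(P)}{1+|\Phi_0|^2+|r_0(P)|^2}-\rho(|B|^2-4)B.\end{aligned}\tag{16}$$

*Control input.* Fix a smooth compactly supported $S_1:\mathbb R^3\to\mathbb R^3$ that is the identity on the ball of radius 3, and put $S(q)=\mu S_1(q/\mu)$. Define
$$\begin{aligned}\dot q&=-q+Y(B),\\ u&=-\kappa e_A+Y(A)+\mu\bigl\{S(q)+DS(q)(Y(B)-q)\bigr\}+p.\end{aligned}\tag{17}$$
The term in braces equals $\mathcal DS(q)$. Thus $S$ limits the filtered moment that the correction can deliver.

**Proposition 9.** Under Assumption 1, there are constants $\kappa,N,\mu_0,L_0,C$, depending only on $\lambda_m,\lambda_M,G$, with the following property. For $0<\mu\le\mu_0$, every initial state, and every disturbance with $\limsup|\Delta|\le\mu^2$, the $C^\infty$ controller (13)–(17) satisfies:

(i) The solution exists for all time, and all states other than $\tau$, which matters only modulo 6, are bounded. Eventually (5) holds with $L=L_0$ and $M=C/\mu$.

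(ii) $\limsup(|e_R|+|e_\Omega|)\le C\mu^2$.

(iii) If also $\Delta\in\mathcal L_2$, then $e_R,e_\Omega\to0$, and the probing stops after a finite time.

*Proof.* Until $N$ is fixed in Step 2, the constants $C$ are independent of $N$ and $\mu$, subject to $N\mu\le1$. Differential inequalities hold almost everywhere.

**Step 1: Boundedness.** By (15), $d_k$ is bounded. By (16),
$$\tfrac{d}{dt}|B|\le\tfrac12-\rho(|B|^2-4)|B|.\tag{18}$$
In an eigenbasis of $A$, the diagonal entries of $J$ lie in $[\lambda_m,\lambda_M]$. Hence $\langle\Gamma(A),A-J\rangle\ge\frac{\lambda_m}2|\Gamma(A)|$. Write $r_k=r_k(A)$, so that $\Phi_k(A-J)=r_k-d_k$. The function $\mathcal V=\frac12|A-J|^2$ then satisfies
$$\dot{\mathcal V}\le-\sum_k\rho_k\,r_k\cdot(r_k-d_k)-\frac{\lambda_m}2|\Gamma(A)|\le\frac14\sum_k|d_k|^2.\tag{19}$$
For $m=Je_A$, (1) and (12) give $\dot m+\Omega\times m=u+\Delta-Y(J)$. Therefore
$$\tfrac{d}{dt}|m|\le-\frac\kappa{\lambda_M}|m|+C(1+|A|+|B|)(1+|m|)+|\Delta|,\tag{20}$$
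with $C$ independent of $\kappa$. These estimates exclude finite escape of $A,B,\Omega$, and hence of the filters and the clock.

By (18), eventually $|B|\le3$. By (15), eventually $|d_k|\le3\delta_k/2$. Since $\rho_k>0$ requires $|r_k|>2\delta_k$, (19) becomes
$$\dot{\mathcal V}\le-\frac14\sum_k\rho_k|r_k|^2-\frac{\lambda_m}2|\Gamma(A)|.\tag{21}$$
If $|A-J|\ge7\lambda_M$, then $A$ has an eigenvalue of modulus at least $3\lambda_M$, and $|\Gamma(A)|\ge\rho(\lambda_M)$. So eventually $|A-J|\le7\lambda_M$.

We can now fix $\kappa$ so that (20) gives $|e_A|\le C$ eventually. Then $u$, all states except $\tau$, and the time derivatives of all states are eventually bounded by $C$. The remaining dependence on $\mu$ is controlled by
$$|p'|\le CN,\qquad |p''|\le CN/\mu,\qquad |\psi_1'|+|\psi_1''|\le C,\qquad \|D^iS\|\le C\mu^{1-i}\quad(i\le3).$$
Since $S$ enters $u$ with a factor $\mu$, (5) holds with $L=CN$ and $M=CN/\mu$. This gives (i) once $N$ is fixed.

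By (21), $\rho_k|r_k|^2$ and $|\Gamma(A)|$ are integrable, and by Barbalat's lemma they tend to zero. Also $\rho_k|r_k|\le\rho_k|r_k|^2/(2\delta_k)$. Consequently
$$\limsup|r_k(A)|\le2\delta_k,\qquad \dot A\in\mathcal L_1,\qquad \dot A\to0,\tag{22}$$
and $A$ has a limit $A_\infty$ whose eigenvalues lie in $[\lambda_m/2,2\lambda_M]$.

**Step 2: Identification.** We show that, for a suitable $N$,
$$\tau\to\infty\quad\Longrightarrow\quad|A_\infty-J|\le\mu/2.\tag{23}$$
Let $K=A_\infty-J$. By (15) and (22), eventually $|\Phi_1(K)|\le4\mu^4$. From (1),
$$K\dot\Omega+\Omega\times K\Omega=KJ^{-1}(p+\Delta)+y,$$
where $y=KJ^{-1}(u-p-\Omega\times J\Omega)+\Omega\times K\Omega$.

The function $u-p$ has first derivatives bounded independently of $N$ and $\mu$. So do its arguments as functions of time; this is where $|j|\le1$ is needed. Hence eventually $|y|+|\dot y|\le C|K|$.

Integrate (15) over a late window $[t_0,t_0+1]$ for axis $i$:
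$$\Bigl[e^s\,\Phi_1(K)(t_0+s)\Bigr]_0^1=\mu^2\int_0^1e^s\phi(s)\bigl\{N\mu\phi(s)KJ^{-1}\mathbf e_i+KJ^{-1}\Delta+y\bigr\}\,ds.$$
The integral $\int_0^1e^s\phi^2ds$ is bounded away from zero for $\mu\in(0,1]$, because it is positive, continuous in $\mu$, and has a positive limit as $\mu\to0$. The term with $\Delta$ contributes at most $C\mu^2|K|$ to the integral. Integration by parts bounds the contribution of $y$ by $C\mu|K|$. Thus
$$N\mu|KJ^{-1}\mathbf e_i|\le C\mu^2+C\mu|K|.$$
Summing over $i$ gives $|K|\le C_*(\mu+|K|)/N$, where $C_*\ge1$ is independent of $N$ and $\mu$. Fix $N=3C_*$, and require $\mu_0\le1/N$. This proves (23).

**Step 3: Tracking.** Define $p_f$ by $\mathcal Dp_f=p$ and $p_f(0)=0$. By integration by parts, a window starting at $t_0$ contributes at most $C\mu^2e^{-(t-t_0)}$ to $|p_f(t)|$ for $t\ge t_0$. Windows have unit length, except possibly the first. Hence
$$|p_f|\le C\mu^2,\qquad \int_0^t|p_f|^2\le C\mu^4\bigl(1+\tau(t)-\tau(0)\bigr).\tag{24}$$

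Suppose that, eventually, the control can be written as
$$u=-\kappa e_A+Y(W)+\mathcal D\beta,$$
where $W(t)$ is symmetric with eigenvalues in $[\lambda_m/4,3\lambda_M]$. Put $b=r_0(W)+\beta$. By (12), (14) and (15),
$$\mathcal Db=W\dot e_A+\Omega\times We_A+\kappa e_A+\Phi_0(\dot W).$$
So $\zeta=We_A-b$ satisfies
$$\dot\zeta+\Omega\times\zeta=-\kappa W^{-1}(\zeta+b)+b-\Omega\times b+\dot We_A-\Phi_0(\dot W).$$
By Step 1, eventually
$$\tfrac{d}{dt}|\zeta|\le-\frac\kappa{3\lambda_M}|\zeta|+C(|b|+|\dot W|),\qquad |e_A|\le C(|\zeta|+|b|).\tag{25}$$

Take $W=A$ and $\beta=\mu S(q)+p_f$. By (22) and (24), $\dot W\to0$ and $\limsup|b|\le C\mu^2$. Then (25) gives $\limsup|e_A|\le C\mu^2$, and Proposition 2 gives (ii).

**Step 4: Exactness.** Let $\Delta\in\mathcal L_2$, so that $d_0\in\mathcal L_2$. Suppose, for a contradiction, that $\tau\to\infty$.

By (23), eventually $|A-J|\le\mu$. Then $|P-J|\le4\mu$, and $\langle P-J,B\rangle\ge\mu|B|^2/2$ whenever $|B|\ge2$. Since $\Phi_0(P-J)=r_0(P)-d_0$, (16) gives
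$$\frac d{dt}\frac{|P-J|^2}2\le C|\dot A|+\mu|d_0|^2-\frac\mu C|r_0(P)|^2-\frac{\mu^2}2\rho(|B|^2-4)|B|^2.$$
The positive terms are integrable, so the negative terms are too. With Barbalat's lemma and (22), it follows that $r_0(P)$, $\dot B$ and $\dot P$ belong to $\mathcal L_2$ and tend to zero.

We next show that the limiter $S$ becomes inactive. The identity $\mu\Phi_0(B)=r_0(P)-r_0(A)$ and (22) give $\limsup|\Phi_0(B)|\le2\mu$. By (12), (15) and (17),
$$\mathcal D\bigl(q-\Phi_0(B)+Be_A\bigr)=Be_A-\Omega\times Be_A+\dot Be_A-\Phi_0(\dot B).$$
By Step 3, the right side is eventually at most $C\mu^2$ in norm. Therefore $\limsup|q|\le2\mu+C\mu^2<3\mu$ if $\mu_0$ is small. Eventually $S(q)=q$ and $DS(q)=I$, so
$$u=-\kappa e_A+Y(P)+p.$$

For $4\mu_0\le\lambda_m/2$, we may apply (25) with $W=P$ and $\beta=p_f$. Its $\mathcal L_2$ estimate and (24) give
$$\int_0^t|e_A|^2\le C'+C\mu^4\bigl(\tau(t)-\tau(0)\bigr),$$
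where only $C'$ depends on the solution. On the other hand, by (13), each passage of the clock through $[4,5]$ modulo 6 adds exactly one to this integral. Hence
$$\int_0^t|e_A|^2\ge\tfrac16\bigl(\tau(t)-\tau(0)\bigr)-2.$$
For $C\mu_0^4<1/6$, these inequalities contradict $\tau\to\infty$.

The nondecreasing clock is thus bounded, and there are finitely many windows. By (13), both $\nu$ and $(1-\nu)|e_A|^2$ are integrable. Since $e_A$ is bounded, $e_A\in\mathcal L_2$. Barbalat's lemma gives $e_A\to0$, and Proposition 2 completes (iii). ∎

**Proposition 10.** Under Assumption 1, fix $L\ge L_0$. Let $\mathcal E(\delta,M)$ be the infimum of the ultimate error at level $\delta$ over all exact controllers (3) with gain $L$ and curvature $M$ at that level. There are positive constants $c,C,\bar\delta,\bar M$, depending only on $\lambda_m,\lambda_M,G,L$, such that
$$c\,(\delta+M^{-2})\le\mathcal E(\delta,M)\le C\,(\delta+M^{-2})$$
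for all $0<\delta\le\bar\delta$ and $M\ge\bar M$.

*Proof.* The two parts of Proposition 6 give the lower bound. For the upper bound, let $C_0/\mu$ be the curvature in Proposition 9, and choose $\mu=\max\{\sqrt\delta,\,C_0/M\}$. This is at most $\mu_0$ for small $\delta$ and large $M$. ∎

**Remark 11.** The term $M^{-2}$ is caused by exactness alone. Delete $\tau,p,B,q$ and the filter with $k=1$, leaving the dead-zone controller $u=-\kappa e_A+Y(A)$. Steps 1 and 3 still apply, with $\beta=0$. For $\mu=\sqrt\delta$ they give an ultimate error of order $\delta$, with gain and curvature bounded independently of $\delta$. An exact controller of fixed gain reaches this accuracy only with curvature of order at least $\delta^{-1/2}$.

**Remark 12.** As in [1, Proposition 4], the upper bounds concern the error vector $e_R$, which also vanishes at three half-turns. We do not claim that $R_d^TR$ approaches the identity from every initial state. The lower bounds concern $e_\Omega$ and do not use these additional critical points.

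## IV. Conclusion

We have determined, up to constant factors, how far asymptotic tracking and disturbance rejection can be combined in a smooth attitude controller of bounded gain, for an uncertain inertia and jerk-bounded commands. Exact tracking forces recurring errors of order at least $M^{-2}$ for some command and some disturbance that tends to zero, because the command can silence any probe that is too smooth. A dead-zone estimator with an error-triggered probe and a limited correction attains the optimal order $\delta+M^{-2}$. The results are analytical, and the constants have not been optimized.

## References

[1] T. Lee, "Robust adaptive geometric tracking controls on SO(3) with an application to the attitude dynamics of a quadrotor UAV," arXiv:1108.6031, 2011.

[2] A. Sanyal, A. Fosbury, N. Chaturvedi, and D. S. Bernstein, "Inertia-free spacecraft attitude tracking with disturbance rejection and almost global stabilization," *J. Guidance, Control, and Dynamics*, vol. 32, 2009.

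[3] B. D. O. Anderson, "Adaptive systems, lack of persistency of excitation and bursting phenomena," *Automatica*, vol. 21, 1985.

[4] K. S. Tsakalis, "Bursting scenaria in adaptive algorithms: performance limitations and some remedies," *Kybernetika*, vol. 33, pp. 17–40, 1997.

[5] B. B. Peterson and K. S. Narendra, "Bounded error adaptive control," *IEEE Trans. Automatic Control*, vol. 27, 1982.

[6] I. Karafyllis and M. Krstic, "Deadzone-adapted disturbance suppression control for global practical IOS and zero asymptotic gain to matched uncertainties," arXiv:2311.07938, 2023.

[7] X. Shao et al., "Composite adaptive control for anti-unwinding attitude maneuvers: an exponential stability result without persistent excitation," arXiv:2108.09901, 2021.

[8] I. Karafyllis and M. Krstic, "Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification, Part I: Design," arXiv:1609.03016, 2016.

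[9] P. Oveissi and A. Goel, "Asymptotically vanishing excitation without loss of parameter convergence," arXiv:2610.12353, 2026.

[10] D. Ho, "Consistent model chasing is minimax optimal: the exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

[11] L. Blum and M. Blum, "Toward a mathematical theory of inductive inference," *Information and Control*, vol. 28, 1975.

[12] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robotics Research*, vol. 6, 1987.

[13] R. H. Middleton and G. C. Goodwin, "Adaptive computed torque control for rigid link manipulators," *Systems & Control Letters*, vol. 10, 1988.

[14] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice Hall, 1996.
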